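\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite,amssymb}
\usepackage[cmex10]{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Iec}{I_{\mathrm{EC}}^{(t)}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Mutual Information of Linear Codes over Large Fields: The Worst Symmetric Channel versus the Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Erez, Ordentlich and Shamai showed that a binary linear code keeps, on every symmetric channel, more than $72\%$ of the mutual information that it attains on the erasure channel of the same capacity. We ask which fraction $\alpha(q)$ is guaranteed for linear codes over a field of size $q=p^m$ and characteristic $p$. Here a symmetric channel is an additive noise channel with a state known to the receiver. We prove that $\alpha(q)\ln q=\min\{\ln p,\frac12\ln\ln q\}+O(1)$, and that $\alpha(q)=1/m$ exactly if $m\geq 3p^2$, or if $p=2$ and $m\geq3$. For prime fields we find the guaranteed fraction at every capacity, up to an additive $O(1/\ln q)$. The main tool is an entropy power inequality for linear codes, which holds at every block length with an absolute, unoptimized constant. It also gives the worst case of information combining for symmetric channels over prime fields, up to an additive constant.
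\end{abstract}

\section{Introduction}

Let $q=p^m$ with $p$ prime. We call a channel $W$ with input $X\in\F_q$ \emph{symmetric} if its output is $Y=(X+Z,A)$, where the noise $Z\in\F_q$ and the finite-valued state $A$ are jointly independent of $X$. For $q=2$ these are the binary-input memoryless output-symmetric (BMS) channels with finite output. Information is measured in nats, so the capacity is $c=\ln q-H(Z|A)$. We assume $c>0$, and call $t=c/\ln q$ the normalized capacity. Three examples will be important:
\begin{itemize}
\item The \emph{erasure channel} reveals $X$ with probability $t$, and otherwise reveals nothing.
\item The \emph{trace channel} reveals only $\Tr(X)\in\F_p$. Its noise is uniform on the kernel of the trace, and $t=1/m$.
\item The \emph{rounded Gaussian channel} reveals $\Tr(X)+N$ modulo $p$, where $N$ is a Gaussian variable rounded to the nearest integer.
\end{itemize}
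For a linear code $C\subset\F_q^n$, let $I_W(C)=I(X^n;Y^n)$, where $X^n$ is uniform on $C$ and is sent through $W^{\otimes n}$. For the erasure channel we write $\Iec(C)$. The latter is $\ln q$ times the expected rank of a random set of columns of a generator matrix, so it is easy to estimate, and one would like to use it as a proxy for $I_W(C)$.

For binary codes this works well. Following Samorodnitsky's inequality for general binary inputs~\cite{Sam16}, Erez, Ordentlich and Shamai~\cite[Corollary 2]{EOS} proved that
\begin{align}
\frac{1}{2\ln2}\,\Iec(C)\leq I_W(C)\leq \Iec(C)
\label{eq:EOS}
\end{align}
for every binary linear code and every BMS channel of normalized capacity $t$. Thus capacity alone determines the mutual information of a given binary linear code up to a constant factor.

We ask what becomes of the lower bound in~\eqref{eq:EOS} over larger fields. Define
\begin{align*}
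\alpha(q,t)=\inf_{C,W}\frac{I_W(C)}{\Iec(C)},\qquad
\alpha(q)=\inf_{0<t\leq1}\alpha(q,t),
\end{align*}
where $C$ ranges over the nonzero linear codes of all lengths over $\F_q$, and $W$ over the symmetric channels of normalized capacity $t$.

The repetition code shows that no constant factor is possible. The erasure channel delivers nearly all of its $\ln q$ nats once the length is a large multiple of $1/t$. The trace channel never delivers more than $\ln p$. A rounded Gaussian channel with capacity of order one has $1/t$ of order $\ln q$, and this many observations deliver at most about $\frac12\ln\ln q$. Our main result is that no other code and channel do substantially worse:
\begin{align}
\alpha(q)=\frac{\min\{\ln p,\frac12\ln\ln q\}+O(1)}{\ln q}.
\label{eq:intro}
\end{align}
When $m\geq3p^2$, or $p=2$ and $m\geq3$, the trace channel is exactly the worst, and $\alpha(q)=1/m$.

To our knowledge, $\alpha(q)$ has not been studied for $q>2$. The argument of~\cite{EOS} works over any field and gives $\alpha(q)\geq1/(4\ln q)$, as we recall below. It rests on a linear strong data processing inequality (SDPI), and does not give the growing numerator in~\eqref{eq:intro}. Another line of work deduces reliable decoding on sufficiently good channels from reliable decoding of erasures, for binary codes in~\cite{Sam20,HSS} and over all finite fields in~\cite{AHO}. In the binary case, Hassani, Kudekar, Mondelli and Urbanke~\cite{HKMU} recently found the sharp comparison in terms of the Bhattacharyya parameter. In our problem only the capacity is given, and the channel need not even separate all input symbols.

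We keep the induction of~\cite{EOS}, and replace the SDPI by a nonlinear inequality. Such a replacement is suggested in~\cite[Remark 4]{EOS} for the binary repetition code. Ours is a finite-field entropy power inequality (EPI), and the resulting bound for codes is a counterpart of the inequality of Zamir and Feder~\cite{ZF} for real linear maps. Other discrete relatives of the EPI appear in~\cite{Tao,HAT,JA,GV,MWW}. The induction calls for a version whose constant is independent of the field and which remains effective for summands of very different entropies. We prove one in the appendix.

For information combining, that is, for $n$ observations of one uniform symbol through a symmetric channel over $\F_p$, we find that the least mutual information at capacity $c$ is
\begin{align*}
\tfrac12\ln\min\{1+n(e^{2c}-1),\,p^2\}+O(1).
\end{align*}
This is the formula for the real Gaussian channel, cut off at the entropy of the symbol.

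\section{Main Result}

We associate with the capacity $c$ the signal-to-noise ratio
\begin{align*}
\gamma=e^{2c}-1=q^{2t}-1 .
\end{align*}
For $S\subset\{1,\ldots,n\}$, let $r(S)=r_C(S)$ be the dimension of the projection of $C$ onto $S$. Let $S_\tau$ contain each coordinate independently with probability $\tau$. Then $\Iec(C)=\E r(S_t)\cdot\ln q$. Throughout, $\kappa=10^{-6}$.

\begin{theorem}\label{thm:main}
Let $q=p^m$ with $p$ prime.
\begin{enumerate}
\item[(a)] If $m=1$, then for every $0<t\leq1$,
\begin{align*}
\left|\alpha(p,t)\ln p-\frac12\ln\frac{p^{2t}-1}{t}\right|\leq7 .
\end{align*}
\item[(b)] For every $m$,
\begin{align*}
\left|\alpha(q)\ln q-\min\{\ln p,\tfrac12\ln\ln q\}\right|\leq7 .
\end{align*}
\item[(c)] If $m\geq3p^2$, or if $p=2$ and $m\geq3$, then $\alpha(q)=1/m$.
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (b) and (c) together show that the ratio of $\alpha(q)\ln q$ to $\min\{\ln p,\frac12\ln\ln q\}$ tends to $1$ as $q\to\infty$ through all prime powers. The condition $m\geq3p^2$ is sharp up to a factor $O(\ln p)$, since~\eqref{eq:upper} below gives $\alpha(q)<1/m$ whenever $2m\ln p<e^{-8}p^2$. We have not optimized the constants, so the term $\ln\ln q$ is of asymptotic interest only. The exact values for small fields such as $\F_2$, $\F_3$ and $\F_4$ are not determined here.
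\end{remark}

The lower bounds in (a) and (b) come from the following EPI for linear codes.

\begin{theorem}\label{thm:epi}
Let $C\subset\F_q^n$ be a linear code, $W$ a symmetric channel of capacity $c$, and $\theta=\min\{1,\gamma/p^2\}$. Then
\begin{align}
I_W(C)\geq\frac12\ln\E\left[(\kappa p^2)^{r(S_\theta)}\right].
\label{eq:epi}
\end{align}
Moreover, for every $0<\tau\leq1$,
\begin{align}
I_W(C)\geq\frac12\ln\left(\kappa\min\left\{\frac\gamma\tau,p^2\right\}\right)\cdot\E r(S_\tau).
\label{eq:lin}
\end{align}
\end{theorem}

\begin{remark}
The lower bounds extend to any discrete memoryless channel with input alphabet $\F_q$, on average over the cosets of $C$, with $c$ taken as the mutual information under a uniform input. Indeed, send $X_i+U_i$, where $U^n$ is uniform and known to the receiver. Then $(-U_i,Y_i)$ is the output of a symmetric channel with noise $-(X_i+U_i)$ and state $Y_i$. The averaging is needed: a channel that reveals a fixed, nearly balanced binary function of its input delivers at most $\ln2$ nats from the unshifted repetition code.
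\end{remark}

We prepare for the proofs with three lemmas. For a random variable $X$ on $\F_q$, put $D(X)=\ln q-H(X)$, and let $J(X)$ be the mutual information of one use of $W$ with input $X$. Thus
\begin{align}
c-J(X)=\ln q-H(X+Z|A).
\label{eq:cJ}
\end{align}
For a linear code $C$, let $C'$ be obtained by deleting the last coordinate of all codewords, and $C''$ by deleting it from those codewords in which it is zero.

\begin{definition}
A real function $F$ on linear codes is \emph{$\varphi$-recursive} if it vanishes at length zero, satisfies $F(C)=F(C')$ when the last coordinate of $C$ is identically zero, and otherwise satisfies
\begin{align*}
F(C)\geq F(C')+\varphi\big(F(C')-F(C'')\big).
\end{align*}
\end{definition}

The first lemma is the induction of~\cite{EOS} in a more general form.

\begin{lemma}\label{lem:rec}
Let $\tau\in[0,1]$, $\Lambda\in\mathbb{R}$ and $Q>0$.
\begin{enumerate}
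\item[(i)] If $F$ is $\varphi$-recursive for $\varphi(a)=\tau(\Lambda-a)$, then $F(C)\geq\Lambda\,\E r(S_\tau)$.
\item[(ii)] If $F$ is $\varphi$-recursive for $\varphi(a)=\frac12\ln(1-\tau+\tau Qe^{-2a})$, then $e^{2F(C)}\geq\E Q^{r(S_\tau)}$.
\item[(iii)] If $\varphi$ is convex and $J(X)\geq\varphi(D(X))$ for every $X$, then $I_W$ is $\varphi$-recursive.
\end{enumerate}
\end{lemma}

\begin{proof}
A coordinate that is identically zero affects neither the ranks nor $F$ nor $I_W$, so assume that the last coordinate is not of this kind. For $S\subset\{1,\ldots,n-1\}$ we then have $r_C(S)=r_{C'}(S)$ and $r_C(S\cup\{n\})=1+r_{C''}(S)$. The hypotheses of (i) and (ii) read, respectively,
\begin{align*}
F(C)&\geq(1-\tau)F(C')+\tau(\Lambda+F(C'')),\\
e^{2F(C)}&\geq(1-\tau)e^{2F(C')}+\tau Qe^{2F(C'')}.
\end{align*}
The claimed lower bounds satisfy these recursions with equality, and induction on $n$ proves (i) and (ii).

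For (iii), the chain rule gives
\begin{align*}
I_W(C)=I_W(C')+I(X_n;Y_n|Y^{n-1}).
\end{align*}
Given $X_n$, the vector $X^{n-1}$ is uniform on a coset of $C''$. Cosets have equal mutual information on a symmetric channel, and $X_n-X^{n-1}-Y^{n-1}$ is a Markov chain. Hence
\begin{align*}
I_W(C')-I_W(C'')=I(X_n;Y^{n-1}).
\end{align*}
Since $X_n$ is uniform, the right side is the average of $D$ over the conditional laws of $X_n$ given $Y^{n-1}$. The average of $J$ over these laws is $I(X_n;Y_n|Y^{n-1})$. Jensen's inequality completes the proof.
\end{proof}

The other two lemmas are proved in the appendix.

\begin{lemma}\label{lem:scalar}
For every symmetric channel and every input $X$,
\begin{align}
e^{2J(X)}\geq1+\gamma\left(\kappa e^{-2D(X)}-p^{-2}\right).
\label{eq:scalar}
\end{align}
\end{lemma}

\begin{lemma}\label{lem:gauss}
For every $0<c\leq\ln p$ there is a symmetric channel $W$ over $\F_q$, of capacity $c$, with the following property. If $C$ is spanned over $\F_q$ by the rows of an integer matrix $G$, reduced modulo $p$, then
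\begin{align*}
I_W(C)\leq\tfrac12\ln\det\left(\mathrm{Id}+110\,\gamma\,GG^{\top}\right).
\end{align*}
\end{lemma}

We also need the SDPI coefficient $\eta(W)$, the supremum of $D(PW\|P'W)/D(P\|P')$ over input laws. Let $\psi_\xi(x)=e^{2\pi i\,\Tr(\xi x)/p}$, $\xi\in\F_q$, be the additive characters, and write
\begin{align*}
B(x)=\sum_y\sqrt{W(y|0)W(y|x)}=\sum_{\xi}b_\xi\psi_\xi(x).
\end{align*}
As $B$ is a mixture of autocorrelations and $B(0)=1$, the $b_\xi$ are nonnegative and sum to $1$. Put $h(W)=1-b_0$, so that $B(x)\geq1-2h(W)$. Ordentlich and Polyanskiy~\cite{OP} proved that $\eta(W)\leq\max_{x,x'}\sum_y(\sqrt{W(y|x)}-\sqrt{W(y|x')})^2$ for every channel. Therefore
\begin{align}
\eta(W)\leq4h(W).
\label{eq:eta}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:epi}]
Since $J(X)\geq0$, inequality~\eqref{eq:scalar} remains true when $\gamma$ is replaced by any $g\in[0,\gamma]$. Write $a=D(X)$. Taking $g=\theta p^2$ gives
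\begin{align*}
J(X)\geq\tfrac12\ln\left(1-\theta+\theta\kappa p^2e^{-2a}\right).
\end{align*}
The right side is convex in $a$, so parts (iii) and (ii) of Lemma~\ref{lem:rec} yield~\eqref{eq:epi}. Taking $g=\min\{\gamma,\tau p^2\}$ and using the weighted arithmetic--geometric mean inequality gives
\begin{align*}
e^{2J(X)}\geq1-\tau+\tau\cdot\frac{\kappa g}{\tau}e^{-2a}\geq\left(\frac{\kappa g}{\tau}e^{-2a}\right)^{\tau}.
\end{align*}
Parts (iii) and (i) of Lemma~\ref{lem:rec}, with $\Lambda=\frac12\ln(\kappa g/\tau)$, yield~\eqref{eq:lin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bounds in (a) and (b).} Take $\tau=t$ in~\eqref{eq:lin}. Since $\frac12\ln\kappa>-7$,
\begin{align*}
\alpha(q,t)\ln q\geq\tfrac12\ln\min\{\gamma/t,p^2\}-7 .
\end{align*}
By convexity of $t\mapsto q^{2t}$, we have $2\ln q\leq\gamma/t\leq q^2-1$. Both lower bounds follow.

\emph{Upper bounds.} Long repetition codes on the trace channel give $\alpha(q)\leq1/m$. We claim that also
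\begin{align}
\alpha(q,t)\ln q\leq\tfrac12\ln(\gamma/t)+4,\qquad 0<t\leq1/m.
\label{eq:upper}
\end{align}
This gives the upper bound in (a), and letting $t\to0$ completes the one in (b).

To prove~\eqref{eq:upper} we use an iterated product code, as in Elias~\cite{Elias}. Let $G_0$ be the all-ones row of length $n_0=\lceil2/t\rceil\leq3/t$. For $j\geq1$, let $G_j=[\mathrm{Id}\,|\,\mathbf{1}]$ generate a single parity-check code of length $2^j$. Let $C$ be generated by $G=G_0\otimes G_1\otimes\cdots\otimes G_L$, and let $k$ be its dimension.

Decode erasures along the directions $0,1,\ldots,L$ in this order, and let $\eps_j$ be the probability that a symbol is still erased after step $j$. Then $\eps_0\leq e^{-2}<1/4$. Before step $j$, the symbols on a line in direction $j$ are erased independently. Hence $\eps_j\leq2^j\eps_{j-1}^2$, and by induction $\eps_j\leq2^{-j-2}$. The code is systematic, so
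\begin{align*}
\E r(S_t)\geq k\,(1-2^{-L-2}).
\end{align*}
Next, $GG^{\top}=n_0M$ with $M=\bigotimes_{j\geq1}G_jG_j^{\top}\succeq\mathrm{Id}$. The matrix $G_jG_j^{\top}$ has order $2^j-1$ and determinant $2^j$, so
\begin{align*}
\frac1k\ln\det M=\sum_{j=1}^L\frac{j\ln2}{2^j-1}<2 .
\end{align*}
For $s\geq0$ we have $\det(\mathrm{Id}+sM)\leq(1+s)^k\det M$. Since $\gamma/t>1$, the channel of Lemma~\ref{lem:gauss} satisfies
\begin{align*}
\frac{I_W(C)}{k}\leq\frac12\ln\left(1+\frac{330\gamma}{t}\right)+1\leq\frac12\ln\frac\gamma t+4 .
\end{align*}
Letting $L\to\infty$ proves~\eqref{eq:upper}.

\emph{Lower bound in (c).} We must show that $I_W(C)\geq\E r(S_t)\cdot\ln p$. Write $\eta=\eta(W)$ and $h=h(W)$. By~\eqref{eq:cJ}, $c-J(X)$ is the divergence of the output law from the one induced by a uniform input. Hence $J(X)\geq c-\eta D(X)$, and a constant $X$ shows that $\eta\geq t$. Lemma~\ref{lem:rec} gives the $q$-ary form of~\cite[Theorem 1]{EOS},
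\begin{align}
I_W(C)\geq\frac c\eta\,\E r(S_\eta)\geq\frac c\eta\,\E r(S_t).
\label{eq:sdpi}
\end{align}
This suffices if $c\geq\eta\ln p$. Otherwise, \eqref{eq:eta} implies that
\begin{align}
t=\frac{c}{m\ln p}<\frac{4h}{m}.
\label{eq:th}
\end{align}
In this case we pass to the cutoff rate
\begin{align*}
\Phi(C)=-\ln\E\prod_{i=1}^nB(X_i),
\end{align*}
in the spirit of the weight enumerator bounds of~\cite{Sam20,AHO}. This is Gallager's function $E_0(1)$ for the uniform input on $C$, so $\Phi(C)\leq I_W(C)$~\cite[Section 5.6]{Gallager}. By Lemma~\ref{lem:rec}(i), it is enough to show that $\Phi$ is $\varphi$-recursive for $\varphi(a)=t(\ln p-a)$.

A zero coordinate does not change $\Phi$. If $X_n$ is uniform, put
\begin{align*}
w(x)=\E\Big[\prod_{i<n}B(X_i)\,\Big|\,X_n=x\Big],\quad
\nu(x)=\frac{w(x)}{\sum_{x'}w(x')}.
\end{align*}
Directly from the definitions,
\begin{align*}
a:=\Phi(C')-\Phi(C'')&=\ln(q\nu(0)),\\
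\Phi(C)-\Phi(C')&=-\ln\E_\nu B\geq1-\E_\nu B\geq0 .
\end{align*}
We may thus assume that $a\leq\ln p$. The product defining $w$ is a nonnegative combination of characters. The average of a character over $C''$ is $0$ or $1$, and its average over any coset of $C''$ has the same modulus. Hence $w(x)\leq w(0)$, so that $a\geq0$ and $\nu(x)\leq e^a/q$ for all $x$.

Fix $\xi\neq0$, draw $x$ from $\nu$, and let $V$ be the integer in $(-p/2,p/2]$ that represents $\Tr(\xi x)$. Each value of $V$ has probability at most $e^a/p$. Adding an independent uniform variable on $[-\frac12,\frac12]$ gives a density bounded by $e^a/p$, whence $\E V^2+\frac1{12}\geq p^2e^{-2a}/12$. Since $1-\cos(2\pi V/p)\geq8V^2/p^2$,
\begin{align*}
1-\E\cos\frac{2\pi V}{p}\geq\frac23\left(e^{-2a}-p^{-2}\right)\geq\frac{4(\ln p-a)}{3p^2}.
\end{align*}
For $p=2$ the left side equals $2\Pr(V=1)$, and is therefore at least $2-e^a\geq(\ln2-a)/\ln2$. Multiplying by $b_\xi$ and summing over $\xi\neq0$, we obtain
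\begin{align*}
1-\E_\nu B\geq(\ln p-a)\cdot
\begin{cases}
4h/(3p^2)&\text{for all }p,\\
h/\ln2&\text{for }p=2.
\end{cases}
\end{align*}
By~\eqref{eq:th}, the first factor in braces exceeds $t$ when $m\geq3p^2$, and the second does when $m\geq3$. This proves (c).
\end{proof}

\begin{remark}
For the uncoded channel, $\Phi\leq I_W$ reads $-\ln(1-h)\leq c$. With~\eqref{eq:eta} this gives $c/\eta\geq1/4$, so~\eqref{eq:sdpi} implies the bound $\alpha(q)\geq1/(4\ln q)$ quoted in the introduction.
\end{remark}

\section{Information Combining}

Suppose that a uniform symbol $X\in\F_q$ is observed through $n$ independent copies of a symmetric channel. The bound of~\cite[Theorem 2]{EOS} never exceeds the capacity divided by the input-dependent SDPI coefficient, however large $n$ is. Theorem~\ref{thm:epi} gives a bound that keeps growing until it is within a constant of $\ln p$.

\begin{theorem}\label{thm:comb}
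Let $0<c\leq\ln p$ and $n\geq1$. The infimum of $I(X;Y^n)$ over symmetric channels of capacity $c$ differs by at most $8$ from
\begin{align*}
\tfrac12\ln\min\{1+n\gamma,\,p^2\}.
\end{align*}
\end{theorem}

\begin{proof}
Here $\theta=\gamma/p^2$. For the repetition code, $r(S_\theta)=1$ with probability $1-(1-\theta)^n\geq\frac12\min\{n\theta,1\}$. By~\eqref{eq:epi} and the nonnegativity of mutual information,
\begin{align*}
e^{2I(X;Y^n)}&\geq\max\left\{1,\tfrac\kappa2\min\{n\gamma,p^2\}\right\}\\
&\geq\tfrac\kappa4\min\{1+n\gamma,p^2\},
\end{align*}
and $\frac12\ln(4/\kappa)<8$. In the other direction, Lemma~\ref{lem:gauss} gives a channel with $I(X;Y^n)\leq\frac12\ln(1+110n\gamma)$. An erased version of the trace channel has capacity $c$ and $I(X;Y^n)\leq\ln p$.
\end{proof}

\section{Applications}

As in~\cite{EOS}, consider a linear code of dimension $nR$ that is nearly information-capacity achieving on the erasure channel, in the sense that $\E r(S_R)\geq n(R-\eps)$ for some $0\leq\eps<R$. Taking $\tau=R$ in~\eqref{eq:lin} gives the following.

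\begin{corollary}
On every symmetric channel of capacity $c$, such a code satisfies
\begin{align*}
I_W(C)\geq\frac{n(R-\eps)}{2}\ln\left(\kappa\min\left\{\frac\gamma R,p^2\right\}\right).
\end{align*}
\end{corollary}

For a fixed channel, \eqref{eq:sdpi} guarantees at most $c/\eta$ nats per information symbol. The corollary instead guarantees an amount that grows like $\frac12\ln(1/R)$ as the rate decreases, until $\gamma/R$ reaches $p^2$.

Our second application shows that~\eqref{eq:epi} has the right form for a whole class of codes. Assign independent uniform labels in $\F_q$ to the vertices of a multigraph with $n$ edges, orient the edges, and transmit the difference of the labels along each edge. The transmitted words form the \emph{cut code} $C$ of the graph. Let $\Gamma(x)=\sum_Sx^{|S|}$, where $S$ runs over the forests.

\begin{theorem}\label{thm:graph}
If $\gamma\leq p^2/2$, then
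\begin{align*}
\tfrac12\ln\Gamma(\kappa\gamma)-\frac{n\gamma}{p^2}\leq\inf_WI_W(C)\leq\tfrac12\ln\Gamma(220\gamma),
\end{align*}
where the infimum is over symmetric channels of capacity $c$.
\end{theorem}

\begin{proof}
Keeping only the forests in~\eqref{eq:epi} gives $e^{2I_W(C)}\geq(1-\theta)^n\Gamma(\kappa\gamma)$, and $\ln(1-\theta)\geq-2\theta$ for $\theta\leq1/2$. For the upper bound, note that $c\leq\ln p$, and apply Lemma~\ref{lem:gauss} to the signed incidence matrix $G$. If $G_S$ consists of the columns in $S$, then
\begin{align*}
\det(\mathrm{Id}+sGG^{\top})=\sum_Ss^{|S|}\det(G_S^{\top}G_S).
\end{align*}
The last determinant vanishes unless $S$ is a forest, and is at most $2^{|S|}$ by Hadamard's inequality.
\end{proof}

Thus, in large characteristic, the forest polynomial determines the worst-case mutual information of a cut code up to a constant factor in the signal-to-noise ratio.

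\appendix

\begin{proof}[Proof of Lemma~\ref{lem:scalar}]
Let $\mu$ be the uniform law on $\F_q$. For $X$ with density $f$ relative to $\mu$, put $\chi(X)=\E_\mu(f-1)^2$. We use three facts:
\begin{align}
c-J(X)&\leq D(X)\leq\ln(1+\chi(X)),\label{eq:F1}\\
c-J(X)&\leq4\chi(X)\,c,\label{eq:F2}\\
J(X+X')&\leq J(X)+J(X'),\label{eq:F3}
\end{align}
where $X'$ is independent of $X$. The first follows from~\eqref{eq:cJ} and Jensen's inequality. For the second, view $X$ as the noise of a symmetric channel with input $Z$. For that channel,
\begin{align*}
h=1-(\E_\mu\sqrt f)^2\leq\E_\mu(\sqrt f-1)^2\leq\chi(X).
\end{align*}
Apply its SDPI, with~\eqref{eq:eta}, to the law of $Z$ given each value of $A$, and average. The third is the Kaimanovich--Vershik inequality~\cite{KV}: by data processing,
\begin{align*}
J(X+X')-J(X')=I(X;X+X'+Z|A)\leq J(X).
\end{align*}

\emph{Step 1: sums of uniform variables.} Let $X$ be uniform on a set of density $\beta>2/p$ in $\F_q$, and let $\Sigma_\ell$ be the sum of $\ell$ independent copies of $X$. We show, by the level set method of Hal\'asz~\cite{Halasz}, that
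\begin{align}
\chi(\Sigma_\ell)\leq\frac{7}{\beta\sqrt\ell}.
\label{eq:halasz}
\end{align}
Put $\phi(\xi)=|\E\psi_\xi(X)|^2$ and $L_u=\{\xi:1-\phi(\xi)\leq u\}$. Parseval's identity gives $\sum_\xi\phi(\xi)=1/\beta$, so $|L_{1/2}|\leq2/\beta<p$. If $X'$ is an independent copy of $X$, then
\begin{align*}
1-\phi(\xi)=\tfrac12\E|1-\psi_\xi(X-X')|^2,
\end{align*}
and hence $\sqrt{1-\phi}$ is subadditive. Let $0<u\leq1/2$ and $j=\lfloor(2u)^{-1/2}\rfloor$. Every sum of at most $j$ elements of $L_u$ then lies in $L_{1/2}$.

Kneser's theorem~\cite[Theorem 5.5]{TV} implies that $|T+T'|\geq\min\{p,|T|+|T'|-1\}$ for nonempty $T,T'\subset\F_q$. Applying this repeatedly gives $j(|L_u|-1)\leq2/\beta$, and so
\begin{align*}
|L_u\cap L_{1/2}|-1\leq4\sqrt{2u}/\beta .
\end{align*}
The last bound is also true for $u>1/2$. Separating the frequencies outside $L_{1/2}$, and using $\phi^\ell\leq e^{-\ell(1-\phi)}$ for the others, we get
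\begin{align*}
\chi(\Sigma_\ell)=\sum_{\xi\neq0}\phi(\xi)^\ell
&\leq\frac{2^{1-\ell}}{\beta}+\int_0^\infty\ell e^{-\ell u}\,\frac{4\sqrt{2u}}{\beta}\,du\\
&\leq\frac{1+2\sqrt{2\pi}}{\beta\sqrt\ell},
\end{align*}
which proves~\eqref{eq:halasz}.

\emph{Step 2: inputs uniform on a set.} Let $X$ be uniform on a set of any density $\beta$, and suppose that $J(X)\leq u$ with $u>0$. We claim that
\begin{align}
\beta\leq\frac2p+201\,e^u\sqrt{u/\gamma}.
\label{eq:flat}
\end{align}
We may assume that $\beta>2/p$. By~\eqref{eq:F3}, $J(\Sigma_\ell)\leq\ell u$.

If $c\leq1$, take $\ell=\lceil(56/\beta)^2\rceil\leq3137/\beta^2$. Then $\chi(\Sigma_\ell)\leq1/8$, and~\eqref{eq:F2} gives $c/2\leq\ell u$. Since $\gamma\leq(e^2-1)c$, we obtain $\beta^2\leq6274\,u/c\leq201^2u/\gamma$.

If $c>1$ and $u\geq1/4$, then~\eqref{eq:F1} gives $\beta\leq e^{u-c}\leq2e^u\sqrt{u/\gamma}$.

If $c>1$ and $u<1/4$, take $\ell=\lfloor1/(4u)\rfloor\geq1/(8u)$. By~\eqref{eq:F1}, $\chi(\Sigma_\ell)\geq e^{c-1/4}-1\geq0.4\,e^c$. Together with~\eqref{eq:halasz}, this gives $\beta\leq50\sqrt{u/\gamma}$.

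\emph{Step 3: general inputs.} Write $J=J(X)$ and $a=D(X)$. If $J>0.1$, then $J\geq c-a$ implies that
\begin{align*}
e^{2J}-1\geq(1-e^{-0.2})\,e^{2c-2a}\geq\kappa\gamma e^{-2a},
\end{align*}
and we are done. Assume that $J\leq0.1$, and fix a positive $v$ with $J\leq v\leq0.1$.

Let $P_Y$ be the output law induced by $X$, and put $\delta(x)=D(W(\cdot|x)\|P_Y)\in[0,\infty]$. Then $\E\delta(X)=J$. Mutual information is at most the average divergence from any fixed output law, so an input uniform on $\{\delta\leq u\}$ has mutual information at most $u$. Thus $\mu(\delta\leq u)$ is bounded by the right side of~\eqref{eq:flat}. With $\lambda=1+1/v$,
\begin{align*}
\E_\mu e^{-\lambda\delta}&=\int_0^\infty\lambda e^{-\lambda u}\mu(\delta\leq u)\,du\\
&\leq\frac2p+201\,\frac{\sqrt\pi}{2}(1+v)\sqrt{v/\gamma}.
\end{align*}
On the other hand, Jensen's inequality gives
\begin{align*}
\E_\mu e^{-\lambda\delta}\geq\E\,\frac{e^{-\lambda\delta(X)}}{f(X)}\geq e^{-\lambda J-a}\geq e^{-1.1-a}.
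\end{align*}
Combining the two and letting $v$ decrease to $J$, we find that $e^{-a}\leq7/p+600\sqrt{J/\gamma}$. Hence
\begin{align*}
e^{-2a}\leq98/p^2+720000\,J/\gamma,
\end{align*}
and $\gamma(\kappa e^{-2a}-p^{-2})\leq J\leq e^{2J}-1$, as required.
\end{proof}

\medskip
\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
It suffices to treat $q=p$. Indeed, a symmetric channel over $\F_p$ applied to $\Tr(X)$ is equivalent to a symmetric channel over $\F_q$ of the same capacity. The coordinatewise trace of a uniform codeword is uniform on the span of $G$ over $\F_p$.

Suppose first that $c\geq1/2$. We prove the bound with $40e^{2c}$, which is at most $64\gamma$, in place of $110\gamma$.

If $p^2\leq40e^{2c}$, any channel of capacity $c$ will do. Let $d=\dim C$. The integer matrix $G$ has a nonzero $d\times d$ minor, so the Cauchy--Binet formula gives $\det(\mathrm{Id}+p^2GG^{\top})\geq p^{2d}\geq e^{2I_W(C)}$.

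If $p^2>40e^{2c}$, use the rounded Gaussian channel, with standard deviation $s\geq1$ before rounding. The rounded noise has second moment at most $(s+\frac12)^2$, so its entropy is at most
\begin{align*}
\tfrac12\ln\left(2\pi e\left((s+\tfrac12)^2+\tfrac1{12}\right)\right)\leq\tfrac12\ln(40s^2).
\end{align*}
The capacity is therefore at least $\frac12\ln(p^2/(40s^2))$. It exceeds $c$ at $s=1$, is continuous in $s$, and tends to zero as $s\to\infty$. So it equals $c$ for some $s\geq1$, and for this value $p^2/s^2\leq40e^{2c}$. Let $U$ have independent entries uniform on $\{0,\ldots,p-1\}$, each of variance less than $p^2/12$. The channel output is a function of the real vector $G^{\top}U$ plus the unrounded noise. The Gaussian maximum entropy bound gives
\begin{align*}
I_W(C)\leq\frac12\ln\det\left(\mathrm{Id}+\frac{p^2}{12s^2}GG^{\top}\right),
\end{align*}
which is enough.

Finally, let $c<1/2$. Take the channel just constructed for capacity $1/2$, and erase its output with probability $1-2c$. Given the set $S$ of unerased coordinates, the mutual information is at most $\frac12\ln\det(\mathrm{Id}+40e\,G_SG_S^{\top})$. Now $\E G_SG_S^{\top}=2c\,GG^{\top}$ and $80ec\leq110\gamma$, so concavity of $\ln\det$ finishes the proof.
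\end{proof}

\begin{thebibliography}{99}

\bibitem{Sam16}
A.~Samorodnitsky, ``On the entropy of a noisy function,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~10, 2016.

\bibitem{EOS}
U.~Erez, O.~Ordentlich, and S.~Shamai, ``Lower bounds on mutual information for linear codes transmitted over binary input channels, and for information combining,'' arXiv:2401.14710, 2024.

\bibitem{Sam20}
A.~Samorodnitsky, ``An upper bound on $\ell_q$ norms of noisy functions,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~2, 2020.

\bibitem{HSS}
J.~H\k{a}z{\l}a, A.~Samorodnitsky, and O.~Sberlo, ``On codes decoding a constant fraction of errors on the BSC,'' in \emph{Proc. STOC}, 2021.

\bibitem{AHO}
O.~S. Abawonse, J.~H\k{a}z{\l}a, and R.~O'Donnell, ``Generalized Samorodnitsky noisy function inequalities, with applications to error-correcting codes,'' in \emph{Proc. STOC}, 2026.

\bibitem{HKMU}
H.~Hassani, S.~Kudekar, M.~Mondelli, and R.~Urbanke, ``A sharp Bhattacharyya entropy inequality for binary linear codes,'' arXiv:2612.21208, 2026.

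\bibitem{ZF}
R.~Zamir and M.~Feder, ``A generalization of the entropy power inequality with applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~5, 1993.

\bibitem{Tao}
T.~Tao, ``Sumset and inverse sumset theory for Shannon entropy,'' \emph{Combin. Probab. Comput.}, vol.~19, no.~4, 2010.

\bibitem{HAT}
S.~Haghighatshoar, E.~Abbe, and E.~Telatar, ``A new entropy power inequality for integer-valued random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, 2014.

\bibitem{JA}
V.~Jog and V.~Anantharam, ``The entropy power inequality and Mrs. Gerber's lemma for groups of order $2^n$,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, 2014.

\bibitem{GV}
V.~Guruswami and A.~Velingker, ``An entropy sumset inequality and polynomially fast convergence to Shannon capacity over all alphabets,'' in \emph{Proc. CCC}, 2015.

\bibitem{MWW}
M.~Madiman, L.~Wang, and J.~O. Woo, ``Entropy inequalities for sums in prime cyclic groups,'' \emph{SIAM J. Discrete Math.}, vol.~35, no.~3, 2021.

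\bibitem{OP}
O.~Ordentlich and Y.~Polyanskiy, ``Strong data processing constant is achieved by binary inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~3, 2022.

\bibitem{Elias}
P.~Elias, ``Error-free coding,'' \emph{Trans. IRE Prof. Group Inf. Theory}, vol.~4, no.~4, 1954.

\bibitem{Gallager}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.

\bibitem{KV}
V.~A. Kaimanovich and A.~M. Vershik, ``Random walks on discrete groups: boundary and entropy,'' \emph{Ann. Probab.}, vol.~11, no.~3, 1983.

\bibitem{Halasz}
G.~Hal\'asz, ``Estimates for the concentration function of combinatorial number theory and probability,'' \emph{Period. Math. Hungar.}, vol.~8, 1977.

\bibitem{TV}
T.~Tao and V.~Vu, \emph{Additive Combinatorics}. Cambridge University Press, 2006.

\end{thebibliography}

\end{document}
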